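# Anchor Contexts and Anchor Words in Learning Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic context-free grammar explains sentences through hidden phrase categories, and learning one from raw sentences is intractable in general. For other latent variable models, a standard remedy is to assume that each hidden component has an "anchor," an observable feature that belongs to it alone. Grammars admit two natural kinds of anchor, and we determine for each whether it yields polynomial-time learning. We first show that anchor *contexts* do. If every nonterminal has some frequent, unknown context that only it can fill, then a grammar close in total variation can be learned in polynomial time. The target may be arbitrarily ambiguous, and no separation or rank condition is needed. We then show that anchor *words* do not. Grammars with frequent anchor words, for which Clark and Fijalkow gave a consistent estimator, cannot be learned in polynomial time under standard cryptographic assumptions. This holds even if the grammar is unambiguous and the learner is given the anchors and the bracketing of every sentence. Finally, we prove an unconditional version of this lower bound for statistical queries.

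## 1 Introduction

Sentences, programs and RNA sequences are all built by nesting smaller parts inside larger ones. Probabilistic context-free grammars (PCFGs) are the basic model of such data, and the problem of learning them from raw strings goes back to Horning (1969). Some assumption is needed, since even finite automata can encode noisy parity (Kearns et al., 1994). For topic models and hidden Markov models, a very successful assumption is that each hidden component emits a word that no other component emits (Arora, Ge and Moitra, 2012; Stratos, Collins and Hsu, 2016). It is natural to ask whether anchors also make grammars tractable.

A phrase category can be recognized from the inside or from the outside. An *anchor word* for a nonterminal is a word that only this nonterminal produces. An *anchor context* is a sentence with a blank that only this nonterminal fills, as in "return \_\_\_" for expressions in a programming language. Clark and Fijalkow (2020) gave a consistent estimator for PCFGs that have anchor words and satisfy two further structural conditions. Their guarantee is asymptotic, which leaves open whether such grammars can be learned efficiently. Characterizing contexts underlie a family of algorithms that use membership queries (Clark, 2010; Yoshinaka, 2011). To our knowledge, it was not known whether they suffice to learn a distribution efficiently from samples alone.

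In this work, we answer both questions, and the answers are opposite. Our contributions are the following:

- we give a polynomial-time algorithm that learns any PCFG whose nonterminals have frequent anchor contexts. It is not told the contexts, it allows arbitrary ambiguity, and it outputs a PCFG (Theorem 3.2).
- we show more generally that a grammar can be learned from a pool of samplers, an unknown few of which sample its nonterminals while the rest are arbitrary (Theorem 3.1).
- we show that frequent anchor words do not give polynomial-time learning unless noisy parity is easy. Under the learning with errors assumption, this remains true with both of Clark and Fijalkow's additional conditions (Theorem 4.2).
- we prove an unconditional $n^{\Omega(\log n)}$ statistical query lower bound for that class, where $n$ is the number of nonterminals (Theorem 4.3).

Section 2 sets up the model and the two kinds of anchor. Section 3 presents the algorithm, and Section 4 presents the lower bounds. Each theorem is followed by an outline of its proof, and complete proofs are in the appendices.

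**Related Work.** We mention the closest results here and continue in Appendix A.

Clark (2006) PAC-learns unambiguous grammars with the "non-terminally separated" property. His bounds depend on parameters requiring that nonterminals have frequent yields and frequent contexts, and that context distributions be separated in $\ell_\infty$. Shibata and Yoshinaka (2013) show that several language classes learnable with membership queries are PAC-learnable from positive data under further assumptions on the string distribution. For deterministic automata, Clark and Thollard (2004) require that any two states differ noticeably on some single string. In our setting, two nonterminals can be far apart in total variation while differing exponentially little on every string. Comparing string frequencies therefore does not suffice.

## 2 Notation, Preliminaries, and Definitions

### 2.1 Notation

Sentences are nonempty strings over a known finite set $\Sigma$ of words. For a signed measure $\xi$, we write $\|\xi\|=\sum_x|\xi(x)|$ and $\langle f,\xi\rangle=\sum_x f(x)\xi(x)$. Errors are measured in this norm, which is twice the total variation distance. Applying a randomized map to a signed measure never increases its norm.

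Fix a length bound $T$. Let $\Omega$ consist of the nonempty strings of length at most $T$, together with a symbol $\bot$. The *truncation* $\bar\xi$ of a distribution $\xi$ replaces every other outcome by $\bot$. A concatenation in $\Omega$ equals $\bot$ if one of its factors is $\bot$ or its length exceeds $T$.

Suppose a distribution $\xi_c$ on $\Omega$ is given for each symbol $c$ in a set $V$. For $a\in\Sigma$, let $\xi_a$ be the point mass at $a$. For a nonempty string $\beta$ over $V\cup\Sigma$, we write $\xi_\beta$ for the law of the concatenation of independent samples, one for each symbol of $\beta$.

### 2.2 Sentence Generation

A *right-hand side* over $V$ is a string over $V\cup\Sigma$ of length between $1$ and $k$ that is not a single symbol of $V$. A PCFG of width $k$ has nonterminals $V$, a start symbol $S\in V$, and a distribution $p_A$ on right-hand sides for each $A\in V$. Grammars in Chomsky normal form have width 2.

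A *derivation* repeatedly replaces the leftmost nonterminal $A$ by a sample from $p_A$. Let $P_A$ be the law of the string derived from $A$, with non-termination counted as an extra outcome. We write $\nu^p_A=\bar P_A$. Distinct nonterminals expand independently, so $\nu^p_\beta$ is the truncated law of a derivation started from $\beta$. Moreover, $\nu^p_A=\sum_\alpha p_A(\alpha)\nu^p_\alpha$.

**Assumptions.** The width $k$ is a constant, and derivations of the target grammar terminate with probability 1.

### 2.3 Structural Properties

Let $D$ be the distribution of the observed sentences. A *context* is a pair $(u,v)$ of possibly empty strings, and its length is $|u|+|v|$. A sentence *fits* the context if it equals $uxv$ for a nonempty *filler* $x$. Let $D[u,v]$ be the law of the filler, given that a sentence from $D$ fits.

**Definition 2.1 (Anchor context).** A context $(u,v)$ is a *$(\rho,\eta)$-anchor context* for $A$ if a sentence from $D$ fits it with probability at least $\rho$ and $\|D[u,v]-P_A\|\le\eta$. It is *exact* if $\eta=0$.

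**Definition 2.2 (Anchor word).** In a grammar in Chomsky normal form, a word $a$ is a *$\rho$-anchor word* for $A$ if $A\to a$ is the only rule containing $a$ and a sentence contains $a$ with probability at least $\rho$.

Anchor contexts arise in several familiar classes. Take $D=P_S$.

- The empty context is exact for $S$, so every grammar with one nonterminal qualifies with $\rho=1$.
- The grammar $S\to \texttt{return}\ E\mid \texttt{if}\ E\ \texttt{then}\ S$, $\ E\to E+E\mid (E)\mid x$ is ambiguous and non-regular. The context with $u=\texttt{return}$ and $v$ empty is exact for $E$.
- In a probabilistic residual automaton (Denis and Esposito, 2004), the law of each state is by definition the law of the continuation of some prefix. After adding an end marker, such prefixes are exact anchor contexts. This includes probabilistic deterministic automata.

Another example comes from Shirakawa and Yokomori (1993). A grammar is *c-deterministic* if, whenever $uAv$ is the frontier of a partial derivation tree from $S$, the fillers of $(u,v)$ are exactly the strings derivable from $A$.

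**Lemma 2.3.** *Let $D=P_S$ for an unambiguous c-deterministic PCFG. Suppose a partial derivation tree has frontier $uAv$ and the product of its rule probabilities is $\rho>0$. Then $(u,v)$ is a $(\rho,0)$-anchor context for $A$.*

Nonterminals that only produce single words need no anchor context, since they can be substituted away without changing the width.

### 2.4 Formal Statement of the Problem

**Learning:** The learner is given $\epsilon\in(0,1]$, the parameters $T$ and $\rho$, a bound $n$ on the number of nonterminals, and independent sentences from $D$. With probability $9/10$, it must output a hypothesis whose truncated law is within $\epsilon$ of $\bar D$. We ask for time polynomial in $n,|\Sigma|,T,1/\rho$ and $1/\epsilon$.

Our algorithm outputs a PCFG. Our lower bounds allow any hypothesis whose probabilities can be evaluated efficiently.

### 2.5 Unrolling a Derivation

We use the following identity twice, once for the target and once for the hypothesis. Let $q$ be a grammar on $V$, and let $(\xi_c)_{c\in V}$ be any distributions on $\Omega$. Let $\beta_0=\beta,\beta_1,\beta_2,\dots$ be a random derivation under $q$, which stays constant once no nonterminal remains. While a nonterminal remains, write $\beta_j=w_jc_j\zeta_j$, where $c_j$ is the leftmost one.

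**Lemma 2.4.** *With the $j$th term taken to be zero when $\beta_j$ has no nonterminal,*
$$
\xi_\beta-\nu^q_\beta=\sum_{j=0}^{2T-1}\mathbb E\Big[\xi_{w_jc_j\zeta_j}-\sum_\alpha q_{c_j}(\alpha)\,\xi_{w_j\alpha\zeta_j}\Big].
$$
*In particular, $\|\xi_\beta-\nu^q_\beta\|\le 2T\max_c\|\xi_c-\sum_\alpha q_c(\alpha)\xi_\alpha\|$.*

Lemmas 2.3 and 2.4 are proved in Appendix B.

## 3 Learning with Anchor Contexts

Every frequent context provides a sampler: wait for a sentence that fits, and return the filler. A few of these samplers correspond to nonterminals. The others mix several categories or cut across phrase boundaries, and they may be just as frequent. We first solve the problem for an abstract pool of samplers, and then build the pool from sentences.

### 3.1 Learning from a Pool of Samplers

Let $C$ be a set of at most $M$ *candidates*. Each $c\in C$ comes with a sampler for a distribution $\mu_c$ on $\Omega$.

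**Definition (Core).** A nonempty set $C^*\subseteq C$ is a *$\kappa$-core* if each $c\in C^*$ has a distribution $p_c$ on right-hand sides over $C^*$ such that
$$
\Big\|\mu_c-\sum_\alpha p_c(\alpha)\mu_\alpha\Big\|\le\kappa. \tag{1}
$$

The learner does not know the core, and nothing is assumed about the candidates outside it. Set
$$
K=(M+|\Sigma|+1)^k,\qquad \tau=\frac{\epsilon^2}{100T^2K},\qquad \gamma=\frac{\tau}{32TM},\qquad J=\Big\lceil\frac{\ln K}{\gamma^2}\Big\rceil .
$$

The algorithm maintains a grammar $q$ whose nonterminals are the surviving candidates. When a test function $f$ distinguishes $\mu_\beta$ from $\nu^q_\beta$, it uses the following scores to decide which candidate is responsible.

**Definition (Score).** Given $q$, $f$ and $\beta$, the score $H_c(\alpha)$ is the expected output of this experiment. Choose $j$ uniformly from $\{0,\dots,2T-1\}$ and run $j$ steps of a derivation from $\beta$ under $q$. If the result is $wc\zeta$ with $c$ its leftmost nonterminal, draw $x\sim\mu_{w\alpha\zeta}$ and output $f(x)$. Otherwise output 0.

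> **Algorithm 1: Learn Grammar from Pool**
>
> 1. Set $\Lambda\leftarrow C$.
> 2. **Start a phase.** For each $c\in\Lambda$, make $q_c$ uniform on right-hand sides over $\Lambda$, and set $\mathrm{count}(c)\leftarrow0$. Let $B$ be the set of all strings over $\Lambda\cup\Sigma$ of length $1$ to $k$.
> 3. **Test.** For $\alpha\in B$, define
> $$f_\alpha(x)=\frac{\nu^q_\alpha(x)}{\sum_{\beta\in B}\nu^q_\beta(x)},$$
> with $0/0=0$. For all $\alpha,\beta\in B$, estimate $\langle f_\alpha,\mu_\beta-\nu^q_\beta\rangle$ to within $\tau/4$. If every estimate has absolute value at most $3\tau/4$, **return** $q$.
> 4. **Blame.** Fix a violating pair $(\alpha_0,\beta)$, and let $f=\pm f_{\alpha_0}$, with the sign that makes the estimate positive. For $c\in\Lambda$ and $\alpha\in B$, compute an estimate $\hat H_c(\alpha)\in[-1,1]$ within $\gamma$ of $H_c(\alpha)$. Choose $c$ to maximize $\hat H_c(c)-\sum_\alpha q_c(\alpha)\hat H_c(\alpha)$.
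> 5. **Update.** Multiply each $q_c(\alpha)$ by $1+\gamma\hat H_c(\alpha)$, renormalize $q_c$, and increment $\mathrm{count}(c)$.
> 6. **Delete.** If $\mathrm{count}(c)<J$, go to step 3. Otherwise remove $c$ from $\Lambda$ and go to step 2, aborting if $\Lambda$ is empty.

**Theorem 3.1.** *Suppose $C^*$ is a $\gamma$-core. Algorithm 1 runs in time $\mathrm{poly}(K,T,1/\epsilon)$. With probability $0.99$, it returns a grammar $q$ on a set $\Lambda\supseteq C^*$ such that $\|\nu^q_c-\mu_c\|\le\epsilon/2$ for every $c\in C^*$.*

**Proof Outline.** The argument has three parts.

1. **A grammar that passes its own tests is accurate on the core.** We want the hypothesis laws to satisfy the unknown equations (1). A violation is a linear combination of the laws $\nu^q_\beta$, and it is witnessed by the same combination of the functions $f_\beta$. The data do satisfy (1), so a violation makes some test fail (Lemma C.1).
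2. **A failed test can be charged to one candidate.** By Lemma 2.4, the discrepancy splits into one term per candidate. Some $c$ therefore has a score noticeably above the average score of its current rules (Lemma C.2).
3. **Members of the core are rarely charged.** For $c\in C^*$, the true rules have almost the same average score as $c$ itself. Each update thus moves $q_c$ toward $p_c$ in relative entropy, and only candidates outside the core can reach $J$ updates (Lemma C.3).

Spurious candidates may survive and appear in the output. This does no harm, because part 1 assumes nothing about them. The full proof is in Appendix C.1.

### 3.2 Learning from Raw Sentences

Set $n_0=\lceil\rho^{-1}\ln(100n)\rceil$ and $M=n_0(T+1)^2$, and define $\gamma$ as above. Let $\eta_0=\gamma/(2k+2)$ and $n_1=\lceil\rho^{-1}\ln(2/\eta_0)\rceil$.

> **Algorithm 2: Learn Grammar from Sentences**
>
> 1. Draw $n_0$ sentences. Let $C$ be the set of contexts of length at most $T$ that at least one of them fits.
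> 2. For $c\in C$, define a sampler $\mu_c$ as follows. Draw $n_1$ fresh sentences and return the truncated filler of the first that fits $c$. Return $\bot$ if none fits.
> 3. Run Algorithm 1, and return its grammar with the empty context as start symbol.

**Theorem 3.2.** *Let $G$ be a PCFG of width $k$ with at most $n$ nonterminals. Suppose every nonterminal has a $(\rho,\eta_0)$-anchor context of length at most $T$ in $D$, with the empty context serving for $S$. Algorithm 2 runs in time $\mathrm{poly}(n,|\Sigma|,T,1/\rho,1/\epsilon)$. With probability $9/10$, it returns a PCFG whose truncated law is within $\epsilon$ of $\bar D$. On the same event, for each nonterminal $A$ of $G$, some output nonterminal has truncated law within $\epsilon$ of $\bar P_A$.*

**Proof Outline.** Each anchor context is frequent enough to appear in step 1. Its sampler is within $2\eta_0$ of the truncated law of its nonterminal, so the anchor contexts form a $\gamma$-core. See Appendix C.2.

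Without truncation, the error is at most $\epsilon+2\Pr_{x\sim D}[|x|>T]$. If the mean sentence length is $L$, a context of frequency $\rho$ has length at most $L/\rho$. Taking $T=\lceil L/\min(\rho,\epsilon)\rceil$ therefore gives error $3\epsilon$ on the entire distribution. Note also that $D$ need not equal $P_S$ exactly.

## 4 Hardness with Anchor Words

In the noisy-parity automaton of Kearns et al. (1994), anchor words would give away the secret. One anchor ends the computation early and displays the current state, so the parity can be learned one coordinate at a time. We instead spread the computation over a balanced tree. Isolating a small part of it then takes logarithmically many anchors in one sentence, which is very rare even though each anchor is frequent.

**The source problem.** Let $Q\le\mathrm{poly}(N)$. Let $\chi$ be an efficiently samplable distribution on $\mathbb Z_Q$ at total variation distance at least $1/4$ from uniform. The problem $\mathrm{LWE}(N,Q,\chi)$ is to distinguish independent samples $(a,\langle a,\sigma\rangle+e)$ from uniform samples. Here the secret $\sigma$ and each $a$ are uniform in $\mathbb Z_Q^N$, and $e\sim\chi$.

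Taking $Q=2$ and $\chi=\mathrm{Bernoulli}(1/4)$ gives *learning parity with noise*. Discretized Gaussian noise gives *learning with errors* (Regev, 2005). In that case we take width $Q/\sqrt N$ and truncate to $|e|<Q/4$, which changes the noise exponentially little.

### 4.1 The Grammar

Let $N=2^h$, and take the complete binary tree of depth $2h$. Nodes are binary strings, so $z$ has children $z0$ and $z1$. Let $Z$ be the set of $2N^2-2$ non-root nodes. A *block* is the set of $N$ leaves below a node of depth $h$. For a leaf $z$, let $i(z)\in\{1,\dots,N\}$ be its position in its block. Put $\theta=1/(2N^2)$.

For $\sigma\in\mathbb Z_Q^N$, the grammar $G_\sigma$ has nonterminals $S$, $Y_z$ and $X_{z,b}$. Its rules are listed below, where $z\in Z$ and $b,b',x\in\mathbb Z_Q$. Each bracketed expression is a single word, and rules of probability zero are omitted.

| Rule | Probability |
|---|---|
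| $S\to X_{0,b}\,X_{1,b'}$ | $\chi(b+b')/(2Q)$ |
| $S\to s$ | $1/6$ |
| $S\to Y_z\,X_{z,b}$ | $1/(6Q\lvert Z\rvert)$ |
| $S\to Y_z\,Y_z$ | $1/(6\lvert Z\rvert)$ |
| $Y_z\to \#_z$ | $1$ |
| $X_{z,b}\to[z,b]$ | $\theta$ |
| $X_{z,b}\to X_{z0,b'}\,X_{z1,b-b'}$, for internal $z$ | $(1-\theta)/Q$ |
| $X_{z,b}\to[z,\ x,\ b+x\sigma_{i(z)}]$, for a leaf $z$ | $(1-\theta)/Q$ |

We call the first row the *main branch*, the index $b$ the *label* of $X_{z,b}$, and the words $[z,b]$ *stubs*. The main branch splits a noise term into additive shares. Each leaf adds one term of an inner product with $\sigma$ to its share.

Clark and Fijalkow require two conditions besides anchor words. The first, local unambiguity, is weaker than unambiguity. The second, *strict upward monotonicity*, says that adding any new Chomsky normal form rule on the existing symbols strictly enlarges the language.

**Lemma 4.1.** *The grammar $G_\sigma$ is in Chomsky normal form, has size $\mathrm{poly}(N)$, and produces sentences of length at most $N^2$. Let $\rho=1/(24QN^4)$.*

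1. *It is unambiguous, and the bracketing of a sentence can be read off without knowing $\sigma$.*
2. *Every nonterminal has a $\rho$-anchor word that does not depend on $\sigma$.*
3. *Every nonterminal occurs in some fixed context with probability at least $\rho$.*
4. *If no nonzero shift preserves the support of $\chi$, then $G_\sigma$ is strictly upward monotonic.*

Part 4 applies to truncated Gaussian noise. Part 3, combined with the next theorem, shows that Theorem 3.2 fails if the contexts are merely frequent.

### 4.2 Lower Bounds

Write $\delta=2^{-h(h-1)/2}=N^{-\Omega(\log N)}$.

**Theorem 4.2.** *Suppose a learner, for every $\sigma$, uses at most $1/(100\delta)$ sentences from $G_\sigma$ and achieves error $1/50$ with probability $9/10$. Suppose learning and evaluating the hypothesis each take time at most $t$. Then $\mathrm{LWE}(N,Q,\chi)$ can be distinguished with advantage at least $1/2$ in time $t\cdot\mathrm{poly}(N)$.*

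Thus, unless parity with noise is solvable in polynomial time, unambiguous PCFGs with $\rho$-anchor words cannot be learned in time $\mathrm{poly}(n,|\Sigma|,T,1/\rho)$. Under learning with errors, the same holds for grammars satisfying all of Clark and Fijalkow's conditions. If the source problem has no $N^{o(\log N)}$-time algorithm, then no learner runs in time $n^{o(\log n)}$ on these grammars.

**Proof Overview.** A main-branch sentence reveals a single noisy linear equation in $\sigma$, involving the leaves that no stub hides. Except with probability $\delta$, either no leaf is visible or an entire block is. In the first case, the sentence does not depend on $\sigma$. In the second, its equation has uniform coefficients, so it can be built from an LWE sample. We train the learner on these simulated sentences and use its hypothesis to test fresh samples. See Appendices D.2 and D.3.

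The same simulation gives an unconditional bound. A statistical query of tolerance $\lambda$ returns the mean of a chosen $[-1,1]$-valued function of a sentence, up to an adversarial error of $\lambda$.

**Theorem 4.3.** *Let $Q=2$ and let $\chi$ be the point mass at $0$, so that all four parts of Lemma 4.1 apply. A learner that achieves error $1/50$ with probability $9/10$ on every $G_\sigma$, using queries of tolerance $\lambda\ge4\delta$, must make $\Omega(\lambda^22^N)$ queries.*

The proof is in Appendix D.4.

## 5 Discussion

We studied two ways in which a hidden phrase category can identify itself. An anchor context lets us sample a nonterminal in isolation. Each rule distribution then satisfies a linear equation among distributions that we can sample, and this suffices even when we do not know which contexts are anchors. An anchor word shows where a nonterminal occurs, but it removes only one subtree. The rest of the sentence can remain as hard to interpret as before.

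Our algorithm has several limitations. Its polynomial has high degree, and the impurity $\eta_0$ that it tolerates shrinks with the size of the pool. It learns the distribution and the law of each nonterminal, but it may use extra nonterminals and need not reproduce the target's parse trees. Tolerating impurity that does not depend on $\rho$ would be an interesting next step.

For anchor words, we have ruled out polynomial time but have not determined the exact complexity. It remains open whether $n^{O(\log n)}$ time suffices when the other parameters are polynomial in $n$.

## References

- D. Angluin. Learning $k$-bounded context-free grammars. Technical report, Yale University, 1987.
- S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.
- S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
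- M. Barnsley, V. Ervin, D. Hardin, J. Lancaster. Solution of an inverse problem for fractals and other sets. *PNAS*, 1986.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Clark. PAC-learning unambiguous NTS languages. *ICGI*, 2006.
- A. Clark. Learning context free grammars with the syntactic concept lattice. *ICGI*, 2010.
- A. Clark, N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 2020.
- A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.
- S. Cohen, K. Stratos, M. Collins, D. Foster, L. Ungar. Spectral learning of latent-variable PCFGs: algorithms and sample complexity. *JMLR*, 2014.
- F. Denis, Y. Esposito. Learning classes of probabilistic automata. *COLT*, 2004.
- J. Horning. *A Study of Grammatical Inference*. PhD thesis, Stanford University, 1969.
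- D. Hsu, S. Kakade, P. Liang. Identifiability and unmixing of latent parse trees. *NIPS*, 2012.
- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- K. Lari, S. Young. The estimation of stochastic context-free grammars using the inside-outside algorithm. *Computer Speech and Language*, 1990.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- D. Nitay, D. Fisman, M. Ziv-Ukelson. Learning of structurally unambiguous probabilistic grammars. *AAAI*, 2021.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *STOC*, 2005.
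- C. Shibata, R. Yoshinaka. PAC learning of some subclasses of context-free grammars with basic distributional properties from positive data. *ALT*, 2013.
- H. Shirakawa, T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of the Information Processing Society of Japan*, 1993.
- K. Stratos, M. Collins, D. Hsu. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 2016.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- R. Yoshinaka. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. *DLT*, 2011.

## Appendix A. Related Work

In practice, PCFGs are often fitted by the inside-outside algorithm (Lari and Young, 1990), which is a local search. Hsu, Kakade and Liang (2012) study identifiability and give moment methods for restricted parsing models. Other guarantees use stronger access to the target. Cohen et al. (2014) observe skeletal trees and need singular value conditions. Nitay, Fisman and Ziv-Ukelson (2021) use structured queries. For hidden Markov models, Kakade et al. (2023) and Liu and Moitra (2024) sample continuations of chosen prefixes, which may be exponentially unlikely.

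Several of our ingredients have precedents.

- Representing nonterminals by contexts is the "dual" approach to distributional learning (Clark, 2010; Yoshinaka, 2011). Definition 2.1 is a probabilistic form of the finite context property with one context.
- Angluin (1987) traces a counterexample through a derivation to a faulty rule, using membership queries for nonterminals. Our blame step plays this role with samples.
- The inequality in Lemma 2.4 is an analogue of the collage theorem (Barnsley et al., 1986).
- Updating a model against distinguishers follows Trevisan, Tulsiani and Vadhan (2009). The potential argument is the usual one for multiplicative weights (Arora, Hazan and Kale, 2012).
- Encoding noisy parity in a latent model is due to Kearns et al. (1994); see also Mossel and Roch (2005). Theorem 4.3 uses the Fourier argument of Blum et al. (1994).

## Appendix B. Details of Preliminaries

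### B.1 Proof of Lemma 2.3

By c-determinism, $uxv$ is in the language exactly when $A$ derives $x$. Attaching a derivation tree for $x$ to the given partial tree produces a derivation tree for $uxv$. By unambiguity it is the only one, and the tree for $x$ is also unique. Hence $D(uxv)=\rho P_A(x)$ for all nonempty $x$. Derivations from $A$ terminate almost surely, so summing over $x$ gives frequency $\rho$ and filler law $P_A$. ∎

### B.2 Proof of Lemma 2.4

The $j$th term equals $\mathbb E\,\xi_{\beta_j}-\mathbb E\,\xi_{\beta_{j+1}}$. The sum is therefore $\xi_\beta-\mathbb E\,\xi_{\beta_{2T}}$.

Consider the length of $\beta_j$ plus the number of words in it. This quantity starts at $1$ or more, and every rule increases it by at least $1$. If $\beta_{2T}$ still contains a nonterminal, the quantity is at least $2T+1$, so $|\beta_{2T}|>T$. Then $\xi_{\beta_{2T}}$ is the point mass at $\bot$. This is also the truncated outcome of the derivation, because lengths never decrease. If $\beta_{2T}$ contains no nonterminal, then $\xi_{\beta_{2T}}$ is again the point mass at the truncated outcome. Hence $\mathbb E\,\xi_{\beta_{2T}}=\nu^q_\beta$.

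For the inequality, each expression inside an expectation is the image of $\xi_{c_j}-\sum_\alpha q_{c_j}(\alpha)\xi_\alpha$ under a randomized map. The map prepends $w_j$ and appends a sample for $\zeta_j$, and it does not increase the norm. ∎

## Appendix C. Proofs for Learning Algorithms

### C.1 Learning from a Pool (Theorem 3.1)

Fix a $\gamma$-core $C^*$ and distributions $p_c$ satisfying (1). We first analyze the algorithm assuming that every estimate has its stated accuracy. Throughout, $\nu$ denotes $\nu^q$ for the current hypothesis. Note that $|B|\le K$.

**Lemma C.1.** *If the algorithm returns while $C^*\subseteq\Lambda$, then $\|\nu_c-\mu_c\|\le\epsilon/2$ for all $c\in C^*$.*

*Proof.* On return, $|\langle f_\alpha,\mu_\beta-\nu_\beta\rangle|\le\tau$ for all $\alpha,\beta\in B$.

Fix $c\in C^*$. Define $r\in\mathbb R^B$ by $r_c=1$, by $r_\alpha=-p_c(\alpha)$ for right-hand sides $\alpha$ over $C^*$, and by zero elsewhere. A single nonterminal is not a right-hand side, so this is well defined. We have $\sum_\alpha|r_\alpha|=2$ and $|r_\alpha|\le1$. Put
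$$
\Delta_c=\sum_{\beta\in B}r_\beta\nu_\beta,\qquad g=\sum_{\alpha\in B}r_\alpha f_\alpha,\qquad \pi=\sum_{\beta\in B}\nu_\beta .
$$
The $f_\alpha$ are nonnegative and sum to at most $1$, so $|g|\le1$. Where $\pi>0$ we have $g=\Delta_c/\pi$, and elsewhere $\Delta_c=0$. By Cauchy–Schwarz,
$$
\|\Delta_c\|^2\le\Big(\sum_x\pi(x)\Big)\sum_{x:\,\pi(x)>0}\frac{\Delta_c(x)^2}{\pi(x)}\le K\langle g,\Delta_c\rangle .
$$
Using (1) for the first term below and the tests for the second,
$$
\langle g,\Delta_c\rangle=\Big\langle g,\sum_\beta r_\beta\mu_\beta\Big\rangle-\sum_{\alpha,\beta}r_\alpha r_\beta\langle f_\alpha,\mu_\beta-\nu_\beta\rangle\le\gamma+4\tau\le5\tau .
$$
Thus $\|\nu_c-\sum_\alpha p_c(\alpha)\nu_\alpha\|\le\sqrt{5K\tau}$ for every $c\in C^*$.

Now apply Lemma 2.4 to the grammar $p$ on $C^*$, once with $\xi=\nu$ and once with $\xi=\mu$. This gives
$$
\|\nu_c-\mu_c\|\le\|\nu_c-\nu^p_c\|+\|\nu^p_c-\mu_c\|\le2T\sqrt{5K\tau}+2T\gamma\le\frac{\epsilon}{\sqrt5}+\frac{\epsilon}{1600}\le\frac\epsilon2 .\qquad∎
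$$

**Lemma C.2.** *The candidate chosen in step 4 satisfies $\hat H_c(c)-\sum_\alpha q_c(\alpha)\hat H_c(\alpha)\ge6\gamma$.*

*Proof.* The violating pair has $\langle f,\mu_\beta-\nu_\beta\rangle\ge\tau/2$. Apply Lemma 2.4 to the grammar $q$ with $\xi=\mu$, and pair both sides with $f$. Grouping the terms by the leftmost nonterminal gives
$$
\sum_{c\in\Lambda}\Big(H_c(c)-\sum_\alpha q_c(\alpha)H_c(\alpha)\Big)=\frac{\langle f,\mu_\beta-\nu_\beta\rangle}{2T}\ge\frac{\tau}{4T}=8M\gamma .
$$
Some summand is at least $8\gamma$, and estimation changes it by at most $2\gamma$. The algorithm picks the largest estimated summand. ∎

**Lemma C.3.** *No member of $C^*$ is ever deleted.*

*Proof.* Consider a phase that begins with $C^*\subseteq\Lambda$, and fix $c\in C^*$. Then $p_c$ is supported on right-hand sides over $\Lambda$. Initially, therefore, $\mathrm{KL}(p_c\,\|\,q_c)\le\ln K$.

Suppose step 4 chooses $c$. In the experiment defining $H_c(\alpha)$, the string $\alpha$ enters only through one independent sample from $\mu_\alpha$. So $H_c(\alpha)=\langle F_c,\mu_\alpha\rangle$ for some $F_c:\Omega\to[-1,1]$ that does not depend on $\alpha$. By (1),
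$$
H_c(c)-\sum_\alpha p_c(\alpha)H_c(\alpha)\le\gamma .
$$
With $\hat H_c$ in place of $H_c$, the bound becomes $3\gamma$. Subtracting this from Lemma C.2 gives $\langle\hat H_c,p_c-q_c\rangle\ge3\gamma$.

For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$. Hence the update changes $\mathrm{KL}(p_c\,\|\,q_c)$ by
$$
\ln\big(1+\gamma\langle\hat H_c,q_c\rangle\big)-\sum_\alpha p_c(\alpha)\ln\big(1+\gamma\hat H_c(\alpha)\big)\le-\gamma\langle\hat H_c,p_c-q_c\rangle+\gamma^2\le-2\gamma^2 .
$$
Updates to other candidates leave $q_c$ unchanged, and relative entropy is nonnegative. So $c$ is chosen at most $\ln K/(2\gamma^2)<J$ times in the phase. The lemma follows by induction on phases. ∎

*Proof of Theorem 3.1.* There are at most $M$ phases, each with at most $MJ$ updates. By Lemma C.3 the algorithm never aborts, so it returns with $C^*\subseteq\Lambda$. Lemma C.1 gives the accuracy. It remains to compute the estimates.

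To evaluate $f_\alpha(x)$, we compute $\nu_\beta(y)$ for all $\beta\in B$ and all nonempty substrings $y$ of $x$, in order of increasing $|y|$. For $|\beta|\ge2$, split off the first symbol of $\beta$ and sum over splits of $y$ into two nonempty parts. For a word, the value is an indicator. For a nonterminal, use $\nu_c(y)=\sum_\alpha q_c(\alpha)\nu_\alpha(y)$. This is not circular, since no right-hand side is a single nonterminal. The same recursion on lengths gives the probability of each length up to $T$, and hence $\nu_\beta(\bot)$.

A sample from $\nu_\beta$ takes at most $2T$ derivation steps. A sample from $\mu_\beta$, or one run of the score experiment, takes $O(kT)$ calls to the pool. Each round needs at most $K^2+MK$ estimates, all of them means of bounded variables. We use $O(\gamma^{-2}\log(MJK))$ fresh samples for each. By Hoeffding's inequality and a union bound over at most $M^2J+1$ rounds, all estimates are within half their allowed error with probability $0.99$. The other half lets us round scores to $O(\log(1/\gamma))$ bits, so all numbers have polynomial length. ∎

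### C.2 Learning from Raw Sentences (Theorem 3.2)

A sentence fits at most $(T+1)^2$ contexts of length at most $T$, so $|C|\le M$. Let $c(A)$ be the anchor context of $A$. All of these lie in $C$ except with probability $n(1-\rho)^{n_0}\le0.01$.

The sampler for $c(A)$ finds no fitting sentence with probability at most $(1-\rho)^{n_1}\le\eta_0/2$. Otherwise it returns a sample from the truncated filler law. Therefore
$$
\|\mu_{c(A)}-\bar P_A\|\le2\eta_0 . \tag{2}
$$

Let $C^*=\{c(A):A\in V\}$. For each $c\in C^*$, choose one $A$ with $c(A)=c$. Obtain $p_c$ from $p_A$ by replacing each nonterminal $A'$ in each right-hand side by $c(A')$. The laws $\bar P_A$ satisfy the grammar's equations exactly. Substituting the samplers one factor at a time and using (2), we obtain (1) with $\kappa=2\eta_0+2k\eta_0=\gamma$. So $C^*$ is a $\gamma$-core.

By Theorem 3.1, with overall probability at least $0.98$ we have $\|\nu^q_c-\mu_c\|\le\epsilon/2$ on $C^*$. The sampler of the empty context has law exactly $\bar D$, which gives the first claim. The second follows from (2) and $2\eta_0\le\epsilon/2$. For constant $k$, both $K$ and $n_1$ are polynomial in the stated parameters. ∎

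## Appendix D. Proofs of Hardness

### D.1 Properties of the Grammar (Lemma 4.1)

The normal form, size and length bounds can be read from the table.

*Part 1.* Every word is produced by exactly one nonterminal. In particular, $[z,x,y]$ comes from $X_{z,b}$ with $b=y-x\sigma_{i(z)}$. The node names in a sentence determine the shape of its tree. The label of each internal node is the sum of its children's labels, so the derivation is unique.

*Parts 2 and 3.* The anchors are $s$, $\#_z$ and $[z,b]$. The sentence $\#_z[z,b]$ has probability $\theta/(6Q|Z|)\ge\rho$, and the sentence $s$ has probability $1/6$. Each of $X_{z,b}$ and $Y_z$ fills the blank in "$\#_z$ \_\_\_" with probability at least $\rho$. The symbol $S$ fills the empty context.

*Part 4.* Add a new rule $A\to\beta$. Let $w$ be $\beta$ with each nonterminal replaced by its anchor. Since $|w|\le2$ and each word has a unique producer, $A$ does not derive $w$ in $G_\sigma$. It suffices to find a context of $A$ in which $w$ gives a sentence outside the old language.

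- If $A=S$, use the empty context.
- If $A=Y_z$, then $w\#_z$ is new, because the only old sentence ending in $\#_z$ is $\#_z\#_z$.
- If $A=X_{z,b}$, then $\#_zw$ is new unless $w=\#_z$ or $w$ is derived by some $X_{z,b'}$ with $b'\ne b$.

For these last two cases, let $(u,v)$ consist of stubs for the siblings of the non-root nodes on the path to $z$, including the sibling of $z$ itself. We may choose the sum $d$ of their labels freely. The pair is a context of $X_{z,b}$ whenever $\chi(b+d)>0$.

If $w=\#_z$, take any such $d$. The sentence $uwv$ is new, because no old sentence contains both $\#_z$ and a stub from outside the subtree of $z$.

Otherwise, the assumption on $\chi$ gives $d$ with $\chi(b+d)>0$ and $\chi(b'+d)=0$. The sentence $uwv$ could only come from the main branch. Its labels sum to $b'+d$, so it is new. ∎

### D.2 Simulating Sentences

Let $D_\sigma$ be the sentence distribution of $G_\sigma$.

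**Lemma D.1.** *There is a polynomial-time randomized map, independent of $\sigma$, that turns one LWE sample with secret $\sigma$ into a sentence whose law is within total variation distance $\delta$ of $D_\sigma$.*

*Proof.* We first describe the main branch in another way. Mark each node of $Z$ independently with probability $\theta$. The stubs of the sentence correspond to the marked nodes with no marked proper ancestor. Call a leaf *visible* if neither it nor any ancestor is marked. The stubs and visible leaves form the *frontier*.

The two children of the root have labels that are uniform subject to summing to $e\sim\chi$. Splitting one label into two uniform shares preserves this property. Given the frontier, its labels are therefore uniform subject to summing to $e$.

Let $y_z$ be the last entry of the word at a frontier node $z$. Each visible leaf draws an independent uniform $x_z$. Given the frontier and these values, the $y_z$ are uniform subject to
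$$
\sum_zy_z=\langle a,\sigma\rangle+e,\qquad\text{where }a_i=\sum_{z\text{ visible},\ i(z)=i}x_z . \tag{3}
$$

The same reasoning applies below a rule $S\to Y_zX_{z,b}$. There $b$ is uniform, so all displayed values are independent and uniform. Hence every branch other than the main one can be sampled without $\sigma$.

Given a sample $(a,y)$, the simulator chooses the branch with the correct probability. In the main branch, it chooses the marks and proceeds by cases.

1. If no leaf is visible, the inner product in (3) is zero. The simulator draws $e$ itself.
2. If some block is entirely visible, it fixes one such block and draws $x_z$ uniformly for the visible leaves outside it. It sets the values inside the block so that the coefficient vector in (3) is $a$. Since $a$ is uniform, all the $x_z$ are independent and uniform. It then draws the $y_z$ uniformly subject to summing to $y$.
3. Otherwise, it outputs $s$.

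The first two cases are exact, so it remains to bound the probability of the third.

In that case some block contains a visible leaf. Let $z_1,\dots,z_h$ be the non-root nodes on the path to the top of this block, all of which are unmarked. The subtree rooted at the sibling of each $z_j$ must contain a mark, since otherwise it would contain an entirely visible block. This subtree has fewer than $2^{2h-j+1}$ nodes. Since $\theta=2^{-2h-1}$, it contains a mark with probability at most $2^{-j}$. The $h$ subtrees are disjoint, so these events are independent. A union bound over the $2^h$ blocks gives probability at most
$$
2^h\prod_{j=1}^h2^{-j}=2^{-h(h-1)/2}=\delta .\qquad∎
$$

### D.3 The Reduction (Theorem 4.2)

Call a sentence *full* if it consists of one word $[z,x_z,y_z]$ for each of the $N^2$ leaves, in order. Under $D_\sigma$, a sentence is full with probability
$$
\omega=\tfrac12(1-\theta)^{2N^2-2}>\tfrac16 ,
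$$
which does not depend on $\sigma$. Let $F_\sigma$ be $D_\sigma$ conditioned on being full, and let $U$ be uniform on full sentences. By (3), the total variation distance between $F_\sigma$ and $U$ equals that between $\chi$ and the uniform distribution. It is therefore at least $1/4$. With no marks, case 2 of the simulator maps an LWE sample exactly to $F_\sigma$ and a uniform sample exactly to $U$.

The distinguisher runs the learner on simulated sentences, enforcing the time bound $t$ on the learner and on its evaluator. From the hypothesis $\hat D$ it defines
$$
\mathcal A=\{\text{full }x:\ \hat D(x)>\omega\,U(x)\}.
$$
It converts a large constant number of fresh input samples into full sentences, and it draws equally many sentences from $U$. It answers "LWE" if the fraction of the first group in $\mathcal A$ exceeds that of the second group by more than $1/16$.

*Uniform input.* Both groups have law $U$ and are independent of $\mathcal A$. By Hoeffding's inequality, the answer is "LWE" with probability at most $0.01$.

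*LWE input.* By Lemma D.1, the learner's entire input is within total variation distance $0.01$ of a true sample. So $\|\hat D-D_\sigma\|\le1/50$ with probability at least $0.89$. On this event, the restriction $\hat F$ of $\hat D/\omega$ to full sentences satisfies $\|\hat F-F_\sigma\|\le6/50<1/8$.

The set $\mathcal A$ maximizes $\hat F(\cdot)-U(\cdot)$. Comparing it with $\mathcal A^*=\{x:F_\sigma(x)>U(x)\}$ gives
$$
F_\sigma(\mathcal A)-U(\mathcal A)\ge F_\sigma(\mathcal A^*)-U(\mathcal A^*)-\|\hat F-F_\sigma\|\ge\tfrac18 .
$$
The answer is thus "LWE" with probability at least $0.88$, and the advantage exceeds $1/2$. By Lemma 4.1, the distinguisher can also supply the learner with the anchors and all bracketings. ∎

### D.4 Statistical Queries (Theorem 4.3)

For a query $\phi$, let $\psi(a,y)$ be the expected value of $\phi$ on the simulator's output for input $(a,y)$. Let $\psi_0$ be the mean of $\psi$ on uniform inputs. By Lemma D.1,
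$$
\big|\langle\phi,D_\sigma\rangle-\mathbb E_a\,\psi(a,\langle a,\sigma\rangle)\big|\le2\delta\le\lambda/2 .
$$
Moreover,
$$
\mathbb E_a\,\psi(a,\langle a,\sigma\rangle)-\psi_0=\mathbb E_a\Big[(-1)^{\langle a,\sigma\rangle}\,\frac{\psi(a,0)-\psi(a,1)}2\Big].
$$
The right side is a Fourier coefficient of a function bounded by $1$. By Parseval's identity, it exceeds $\lambda/2$ in absolute value for at most $4/\lambda^2$ secrets. For every other secret, $\psi_0$ is a valid answer.

Let the oracle answer $\psi_0$ whenever this is valid, and fix the learner's random coins. If the learner makes at most $m$ queries, its output is the same for all but $4m/\lambda^2$ secrets.

Two distinct secrets give different inner products for half of all $a$, so $\|F_\sigma-F_{\sigma'}\|=1$. Hence $\|D_\sigma-D_{\sigma'}\|\ge\omega>2/50$, and the common output is accurate for at most one secret. The success probability for a uniform secret is therefore at most $(4m/\lambda^2+1)2^{-N}$. This reaches $9/10$ only if $m=\Omega(\lambda^22^N)$. ∎
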